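# Generative Principal Component Analysis Is Hard to Initialize, Even with Efficient Exact Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis when the signal lies in the range of a Lipschitz generative model with $k$-dimensional inputs. About $k$ samples suffice statistically, and the projected power method attains this given exact projections and a good initial vector. Whether such a vector can be found efficiently was left open. For sparse priors, about $k^2$ samples suffice to find one. We show that for generative priors no fixed polynomial in $k$ suffices, even if exact projection takes polynomial time and the algorithm is given its code. Assuming indistinguishability obfuscation and injective pseudorandom generators, we construct such models with $k=n^\epsilon$ for which no efficient algorithm correlates with a spike of strength $\beta$ from $(1-\eta)n/\beta^2$ samples. Here $n/\beta^2$ is exactly the threshold at which classical PCA starts to work with no prior. Given an initial vector with correlation $\nu$, we show that the efficient sample complexity is $\min\{k/\nu^2,\,n/\beta^2\}$, up to logarithmic factors in the first term. We also obtain an arbitrarily large polynomial gap for phase retrieval. Our main tool is a theorem stating that obfuscation hides a random halfspace down to the nearly optimal correlation $n^{-1/2+\delta}$.

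## I. Introduction

Principal component analysis (PCA) estimates the leading eigenvector of a covariance matrix. Given $m$ samples from $\mathcal N(\mathbf 0,\mathbf I+\beta\bar{\mathbf x}\bar{\mathbf x}^T)$ in dimension $n$, the leading sample eigenvector is correlated with $\bar{\mathbf x}$ when $m$ exceeds $n/\beta^2$, and is asymptotically orthogonal to it below this threshold [2]–[4].

Prior information lowers this requirement. If $\bar{\mathbf x}$ is $k$-sparse, then about $k$ samples suffice statistically, and about $k^2$ suffice in polynomial time [5]. Thus, even for efficient algorithms, sparsity removes the polynomial dependence on $n$.

Following the use of generative models in compressed sensing [6], Liu, Liu, Ghosh, Han and Scarlett [1] introduced generative PCA (GPCA). Here $\bar{\mathbf x}$ lies in the range of an $L$-Lipschitz map $G$ with $k$-dimensional inputs. They proved the statistical rate $\sqrt{k\log L/m}$, and showed that it is attained by the projected power method (PPower)
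$$\mathbf w^{(t+1)}=\mathcal P_G(\mathbf V\mathbf w^{(t)}),$$
provided that $\mathbf w^{(0)}$ is correlated with $\bar{\mathbf x}$. In this iteration, $\mathbf V$ is the data matrix and $\mathcal P_G$ is the projection onto $\mathrm{Range}(G)$. They identified two obstacles to closing the computational-to-statistical gap: computing the projection, and finding the initial vector.

One may hope that the first obstacle is the essential one, so that every prior with a tractable projection behaves at least as well as a sparse prior. In this paper, we show that this is false. Initialization alone can cost as many samples as having no prior.

### A. Related Work

The relevant works fall into three groups.

**Structured PCA:** Minimax rates under general constraints are given in [7]. For sparse PCA, the quadratic gap is unavoidable under the planted clique conjecture [8], [9]. The work [10] asks whether the algorithms and barriers of sparse PCA extend to other structures, and studies projected power methods, initialization and hardness for path and tree sparsity. To our knowledge, no gap larger than quadratic was known, against all efficient algorithms, for priors with an efficient exact projection.

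When a set is accessible only through an oracle, it is a classical idea to hide a random direction in it, as in the lower bounds for the diameter of a convex body [11]. Our construction has this geometry. Oracle arguments, however, say nothing about algorithms that inspect the weights of $G$ or the code of $\mathcal P_G$.

**Signal recovery with generative models:** For networks with random weights, [12], [13] find no computational-to-statistical gap in spiked matrix models. Cryptographic generators have been compiled into ReLU networks in [14]. The closest hardness result is [15], which shows that posterior sampling can be intractable for a prior with an efficient diffusion model. That result uses a measurement operator tailored to the prior, whereas our data follow the standard rotationally invariant models.

**Obfuscation:** Indistinguishability obfuscation (iO) was defined in [16] and constructed from well-studied assumptions in [17]. It was used to prove hardness of finding Nash equilibria in [18]. Programs that reject almost all inputs are called evasive [19], and proximity tests of this kind are obfuscated in [20] using error-correcting codes, and in [21] under a new number-theoretic assumption.

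We borrow four ideas: the hidden trigger of [22], the decode-then-compare pattern of [20], [23], hiding codeword symbols among decoys [24], and the list recovery algorithm of [25], [26]. The new step is a recursion that uses secret random partitions to remove the inputs on which decoding fails.

### B. Contributions

Our main contributions are as follows:

- For the spiked covariance model, we determine the worst-case sample complexity of efficient GPCA with an efficient exact projection, as a function of the quality of the initial vector. Without an initial vector, the threshold is $n/\beta^2$, including the constant.
- For phase retrieval, we show that the gap between the efficient and statistical sample complexities can be an arbitrarily large polynomial.
- We prove that iO hides a random halfspace at correlation $n^{-1/2+\delta}$. As a by-product, the oracle barrier for approximating the diameter of a convex body also holds, up to $n^{o(1)}$ factors, for bodies given by explicit programs.

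### C. Notation

Vectors and matrices are written in boldface. We write $B_2^k(r)$ for the Euclidean ball, $\mathcal S^{n-1}$ for the unit sphere in $\mathbb R^n$, and $\|\cdot\|_{2\to2}$ for the spectral norm. It is convenient to take the ambient space to be $\mathbb R^{n+1}$, with first basis vector $\mathbf e_0$, and to identify $\mathbf e_0^\perp$ with $\mathbb R^n$.

Throughout, $n$ is sufficiently large, and "with high probability" (w.h.p.) means with probability $1-o(1)$. A quantity is *negligible* if it is $n^{-\omega(1)}$. An algorithm is *efficient* if it is computed by a family of possibly non-uniform randomized circuits of size $\mathrm{poly}(n)$. We write $X\approx Y$ if every efficient algorithm distinguishes $X$ from $Y$ with only negligible advantage.

## II. Problem Setup

We consider the following setting:

- We have an $L$-Lipschitz generative model $G:B_2^k(r)\to\mathcal S^{n}$. As in [1, Remark 1], it has the form $G=G_0/\|G_0\|_2$. Here $G_0$ is a ReLU network of polynomial size.
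- We have an *exact projector* $\Pi$. This is a program of polynomial size that, on every rational input $\mathbf y$, returns in polynomial time a latent vector $\mathbf z$ with
$$G(\mathbf z)\in\arg\min_{\mathbf w\in\mathrm{Range}(G)}\|\mathbf w-\mathbf y\|_2 .$$
- The signal $\bar{\mathbf x}$ lies in $\mathrm{Range}(G)$. We are given $\mathbf w^{(0)}\in\mathrm{Range}(G)$ with $\langle\mathbf w^{(0)},\bar{\mathbf x}\rangle=\nu$. The case $\nu=0$ corresponds to having no initialization.
- An *estimator* receives the weights of $G_0$, the code of $\Pi$, the vector $\mathbf w^{(0)}$, and the data rounded to $b$ bits, where $b=b(n)\ge n$ is an arbitrary fixed polynomial. Its output, after normalization, is a unit vector $\hat{\mathbf v}$.

## III. Assumptions and Data Models

Some hardness assumption is necessary, since the quadratic estimator of [1] can be approximated efficiently if $\mathrm P=\mathrm{NP}$. We use two standard ones.

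**Assumption 1** (Indistinguishability obfuscation). There is a randomized polynomial-time algorithm $\mathsf{Obf}$ that maps each Boolean circuit to a circuit computing the same function, with the following property. If $C$ and $C'$ have the same polynomial size and compute the same function, then $\mathsf{Obf}(C)\approx\mathsf{Obf}(C')$.

**Assumption 2** (Injective pseudorandom generator). There is an injective polynomial-time map $F:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ such that, for $\kappa=n^{\Theta(1)}$ and uniform $c$, the string $F(c)$ is indistinguishable from uniform.

Assumption 1 follows from the assumptions of [17], and Assumption 2 follows from the existence of one-way permutations. Circuits are always padded to a suitable common polynomial size before being obfuscated.

Our data models are the two examples of [1]. In both, the estimator sees all of the samples, and not only the matrix $\mathbf V$.

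**Example 1** (Spiked covariance model). We observe $\mathbf x_i=\sqrt\beta\,g_i\bar{\mathbf x}+\mathbf z_i$ for $i\le m$, where $g_i$ and $\mathbf z_i$ are independent standard Gaussians and $\beta>0$ is fixed. We set $\mathbf V=\frac1m\sum_i(\mathbf x_i\mathbf x_i^T-\mathbf I)$.

**Example 2** (Phase retrieval). We observe independent vectors $\mathbf a_i\sim\mathcal N(\mathbf 0,\mathbf I)$ and the magnitudes $|\langle\mathbf a_i,\bar{\mathbf x}\rangle|$ for $i\le m$.

## IV. Main Results

Our main theorem is the following. Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Fix $\epsilon\in(0,\frac12)$ and let $k=\lceil n^\epsilon\rceil$. There is a distribution over triples $(G,\Pi,\mathbf x_\star)$, with $\mathbf x_\star\in\mathcal S^{n-1}$, such that:

(a) The model $G$ is $3$-Lipschitz on $B_2^k(\sqrt k)$, and $\Pi$ is an exact projector for it. For every $\nu\in[0,1]$, the range of $G$ contains $\bar{\mathbf x}=\nu\mathbf e_0+\sqrt{1-\nu^2}\,\mathbf x_\star$.

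With this signal and $\mathbf w^{(0)}=\mathbf e_0$, every efficient estimator satisfies
$$|\langle\hat{\mathbf v},\bar{\mathbf x}\rangle|\le\nu+\sqrt{k/n}\qquad\text{w.h.p.}\tag{1}$$
in each of the following settings:

(b) Example 1, with $\nu\le\frac12$, any fixed $\eta>0$, and
$$m\le(1-\eta)\frac n{\beta^2},\qquad m\nu^2=o\Big(\frac k{\log n}\Big).\tag{2}$$

(c) Example 2, with $\nu=0$ and $m\le n^{1/3}$.

Inequality (1) says that the estimator does essentially no better than returning its initial vector. For the same instances, [1, Theorem 1] gives a consistent estimator as soon as $m\gg k\log n$, and every step of PPower runs in polynomial time. Since $\epsilon$ is arbitrary, the cost of initialization exceeds any fixed power of $k$.

Both conditions in (2) are tight, the first exactly and the second up to logarithmic factors. This is shown by the next result, proved in Appendix D. Its first part is essentially [1, Lemma 2].

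**Proposition 1.** Consider Example 1 with any $G$ and $\Pi$ as in Section II, where $Lr\ge1$, and let $\rho=k\log(mnLr)$.

(i) Let $\mathbf w$ be a unit vector independent of the data, with $\langle\mathbf w,\bar{\mathbf x}\rangle=\nu>0$. If $m\ge\rho$, then w.h.p. $\|\mathcal P_G(\mathbf V\mathbf w)-\bar{\mathbf x}\|_2=O(\nu^{-1}\sqrt{\rho/m})$.

(ii) If $m=\lceil(1+\eta)n/\beta^2\rceil$ and $\rho=o(n)$, then an efficient estimator with no initial vector attains $|\langle\hat{\mathbf v},\bar{\mathbf x}\rangle|=1-o(1)$ w.h.p.

Thus, in the worst case over $G$, one cannot improve on running PPower from the given vector or from the output of classical PCA.

The model in Theorem 1 is a sparse prior with one extra random direction $\mathbf x_\star$. Every vector has correlation about $\sqrt{k/n}$ with some sparse vector, so the projector needs $\mathbf x_\star$ only for inputs that have at least this correlation with it. We store $\mathbf x_\star$ in a program that releases it on such inputs. The following theorem, proved in Appendix A, shows that the code of this program can be made to reveal nothing.

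The symbol $\bot$ denotes both a failure value and the circuit that always returns it.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. Fix $\delta\in(0,\frac12)$ and let $t=\lceil n^\delta\rceil$. There is $\kappa=n^{\Theta(1)}$, with $\kappa\le t$, for which the following holds. Let $\boldsymbol\omega\in[-1,1]^n$ have independent zero-mean entries, each a dyadic rational with polynomially many bits, and let $c\in\{0,1\}^\kappa$ be independent and uniform. For $z\in\{0,1\}^\kappa\cup\{\bot\}$ and $\mathbf y\in\mathbb Z^n$ with $n$-bit entries, define
$$H(z,\mathbf y)=\begin{cases}(c,\boldsymbol\omega)&\text{if }z=c\text{ or }|\langle\boldsymbol\omega,\mathbf y\rangle|>t\|\mathbf y\|_2,\\ \bot&\text{otherwise.}\end{cases}$$
Then $\mathsf{Obf}(H)\approx\mathsf{Obf}(\bot)$. The required padding depends only on $n$, $\delta$ and the bit length.

The direct approach would make $\boldsymbol\omega$ an encoding of $c$, and list-decode $\mathbf y$. Decoding up to the Johnson bound requires correlation at least about $n^{-1/4}$, which corresponds to $n\le k^2$, and hence to the familiar quadratic gap.

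We instead split the coordinates into secret random blocks, and decode only when the correlation is spread over many blocks. An input whose correlation is concentrated on few blocks has, in effect, guessed the partition. This is another test of the same form with a smaller variance, so it can be hidden recursively.

Theorem 2 also has a consequence outside of PCA. The diameter of a convex body can be approximated within $O(\sqrt{n/\log n})$ in randomized polynomial time, and this is optimal given only an oracle [11].

**Corollary 1.** Under Assumptions 1 and 2, for every fixed $\epsilon>0$, no efficient algorithm approximates within $n^{1/2-\epsilon}$ the diameter of a symmetric convex body in $\mathbb R^n$, given a polynomial-time program for its support function.

*Proof.* Take $\boldsymbol\omega$ uniform in $\{\pm1\}^n$ and $\delta=\epsilon/2$. The convex hull of $B_2^n(2t)$ and $\pm\boldsymbol\omega$ has support function $\max\{2t\|\mathbf y\|_2,|\langle\boldsymbol\omega,\mathbf y\rangle|\}$. To compute it, query $\mathsf{Obf}(H)$ at a rounding of $n^2\mathbf y/\|\mathbf y\|_2$. Either $\boldsymbol\omega$ is returned, or the first term is the maximum. With $\mathsf{Obf}(\bot)$, the same program computes the support function of $B_2^n(2t)$. The two programs are indistinguishable, and the diameters are $2\sqrt n$ and $4t$. ∎

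**Remark 1.** Theorem 1 concerns algorithms that take the model as input and, like the guarantees of [1], must handle every signal in its range. Our networks have polynomial depth, and our signal is generated by a very small fraction of the latent vectors. The theorem therefore does not conflict with the positive results for random weights [12], [13]. We do not claim that the exponent $\frac13$ in part (c) is tight.

## V. Conclusion

We have shown that, under standard cryptographic assumptions, the initialization required by PPower cannot be found efficiently in general, even when exact projection is easy. For the spiked covariance model, the resulting threshold is that of classical PCA. Two questions remain open: the sharp threshold for phase retrieval, and whether a gap larger than quadratic can occur with an efficient projector and a uniformly random latent vector.

## Appendix A: Proof of Theorem 2 (Hiding a Random Halfspace)

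### A. Auxiliary Results

Since distinguishers are non-uniform, an indistinguishability that holds for every fixed value of a parameter also holds when the parameter is random: one fixes the worst value for each $n$. In particular, we have the following two facts.

- **(F1)** If two random circuits can be coupled so that they compute the same function except with negligible probability, then their obfuscations are indistinguishable.
- **(F2)** Let $D_v$ be a random circuit with a hard-wired string $v\in\{0,1\}^{2\kappa}$, whose remaining description is independent of $c$. If $D_v$ always returns $\bot$ whenever $v$ is outside the image of $F$, then $\mathsf{Obf}(D_{F(c)})\approx\mathsf{Obf}(\bot)$.

For (F2), which is the argument of [22], replace $F(c)$ by a uniform string using Assumption 2. This string is in the image of $F$ with probability $2^{-\kappa}$, so (F1) applies.

Fix an integer $\Delta>4/\delta$, and let $h$ be the least power of two that is at least $n^{1/\Delta^2}$. For $0\le d\le\Delta$, set
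$$\ell=h^\Delta,\qquad p=2\Delta^2,\qquad\kappa=\lceil\sqrt h\,\rceil,\qquad t_d=\frac t{(4h^2)^{\Delta-d}},\qquad V_d=\ell\Big(\frac\ell3\Big)^d.$$
We have $\ell=\Theta(n^{1/\Delta})$ and $t_0=t/(4^\Delta\ell^2)$, and hence
$$t_0\ge\ell^2,\qquad V_\Delta\ge n,\qquad h^p\ge n^2,\qquad p\kappa\le h,\qquad\ell\ge2h^2.\tag{3}$$
Let $\mathbb F$ be the field with $\ell$ elements. The alphabet $\mathbb F^p$ has polynomial size.

The following lemma is from [25], [26]. We include its short proof.

**Lemma 1.** There are efficient maps $E_i:\{0,1\}^\kappa\to\mathbb F^p$, indexed by $i\in\mathbb F$, and an efficient algorithm $\mathsf{Dec}$ with the following property. Given $T\subseteq\mathbb F^p$ with $|T|<n^2$, the list $\mathsf{Dec}(T)$ contains every $c$ such that $E_i(c)\in T$ for at least $h^2$ indices $i$.

*Proof.* Identify $c$ with a polynomial $f\in\mathbb F[X]$ of degree less than $\kappa$, and fix an irreducible polynomial $P$ of degree $\kappa$. Let $f_j=f^{h^j}\bmod P$ and $E_i(c)=(f_0(i),\dots,f_{p-1}(i))$.

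Since $|T|<h^p$, linear algebra gives a nonzero $p$-variate polynomial $Q$ that vanishes on $T$ and has individual degrees less than $h$. The polynomial $Q(f_0,\dots,f_{p-1})$ has degree less than $ph\kappa\le h^2$, so it is zero if it has $h^2$ roots. In that case, $f$ is a root of $Q(Z,Z^h,\dots,Z^{h^{p-1}})$ in the field $\mathbb F[X]/(P)$. This univariate polynomial is nonzero and has degree less than $h^p=O(n^2)$. In characteristic two, its roots can be found in deterministic polynomial time. ∎

### B. The Recursion

We prove a statement about matrices. A random matrix $\boldsymbol\Omega$ with $n$ columns and polynomially many rows is *$d$-admissible* if:

- its columns are independent;
- its entries are zero-mean dyadic rationals in $[-1,1]$ with polynomially many bits;
- every row $r$ satisfies $\sum_j\mathbb E[\Omega_{rj}^2]\le V_d$.

Let $H^d_{c,\boldsymbol\Omega}(z,\mathbf y)$ return $(c,\boldsymbol\Omega)$ if $z=c$ or $\|\boldsymbol\Omega\mathbf y\|_\infty>t_d\|\mathbf y\|_2$, and return $\bot$ otherwise.

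**Lemma 2.** Let $0\le d\le\Delta$, let $\boldsymbol\Omega$ be $d$-admissible, and let $c$ be independent and uniform. Then $\mathsf{Obf}(H^d_{c,\boldsymbol\Omega})\approx\mathsf{Obf}(\bot)$. The padding depends on the law of $\boldsymbol\Omega$ only through the number of rows and the bit length.

Since $V_\Delta\ge n$ and $t_\Delta=t$, Theorem 2 is the case of $d=\Delta$ and a single row.

*Proof.* By the Chernoff bound, a given row has squared norm above $3V_d$ with probability at most $e^{-V_d}\le e^{-\ell}$. Hence, except with negligible probability,
$$\sum_j\Omega_{rj}^2\le3V_d\quad\text{for all }r.\tag{4}$$

We use induction on $d$. For $d=0$, (4) and $3V_0<t_0^2$ show that no $\mathbf y$ passes the test. By the injectivity of $F$, the function is then computed by the circuit that returns $(z,\boldsymbol\Omega)$ if $F(z)=v$ and $\bot$ otherwise, where $v=F(c)$. The claim follows from (F1) and (F2).

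Now let $d\ge1$.

*Step 1: Removing the concentrated inputs.* Draw labels $\pi_1,\dots,\pi_n$ independently and uniformly from $\mathbb F$. Define a matrix with rows indexed by pairs $(r,i)$:
$$\Omega'_{(r,i),j}=\Omega_{rj}\Big(\mathbf 1\{\pi_j=i\}-\frac1\ell\Big).$$
Fix $c$, and fix $\boldsymbol\Omega$ satisfying (4). Then $\boldsymbol\Omega'$ has independent zero-mean columns, and each of its rows has total variance at most $3V_d/\ell=V_{d-1}$. It is therefore $(d-1)$-admissible.

For a circuit $O$, let $K[O](z,\mathbf y)$ return $(c,\boldsymbol\Omega)$ if
$$z=c,\qquad\text{or}\qquad\|\boldsymbol\Omega\mathbf y\|_\infty>t_d\|\mathbf y\|_2\ \text{ and }\ O(\bot,\mathbf y)=\bot,$$
and return $\bot$ otherwise. With a fresh uniform string $c'$, we have
$$\mathsf{Obf}(H^d_{c,\boldsymbol\Omega})\approx\mathsf{Obf}\big(K[\mathsf{Obf}(\bot)]\big)\approx\mathsf{Obf}\big(K[\mathsf{Obf}(H^{d-1}_{c',\boldsymbol\Omega'})]\big).\tag{5}$$
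The first relation is (F1), and the second is the induction hypothesis. Both persist after averaging over $(c,\boldsymbol\Omega)$.

The last circuit in (5) computes a function $J_{c,\boldsymbol\Omega,\pi}$, which returns $(c,\boldsymbol\Omega)$ exactly when $z=c$ or
$$\|\boldsymbol\Omega\mathbf y\|_\infty>t_d\|\mathbf y\|_2\quad\text{and}\quad\|\boldsymbol\Omega'\mathbf y\|_\infty\le t_{d-1}\|\mathbf y\|_2.\tag{6}$$
It remains to compute $J$ by a circuit of the form in (F2).

*Step 2: Encoding $c$ in $\boldsymbol\Omega$.* For each symbol $a\in\mathbb F^p$, draw an independent copy $\boldsymbol\Omega^a$ of $\boldsymbol\Omega$. Now generate $\boldsymbol\Omega$ by taking its $j$-th column from $\boldsymbol\Omega^a$ with $a=E_{\pi_j}(c)$. Because the columns are independent, this matrix has the correct law for every fixed $(c,\pi)$. Thus the joint law of $(c,\boldsymbol\Omega,\pi)$ is unchanged, while $\pi$ and the table $(\boldsymbol\Omega^a)_a$ are independent of $c$.

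Let $u=t_d/(2\ell)\ge\ell/2$, and define
$$T_{\mathbf y}=\Big\{a:\ \Big|\sum_{j:\pi_j=i}\Omega^a_{rj}y_j\Big|>u\|\mathbf y\|_2\ \text{ for some }r,i\Big\}.$$
For fixed $\mathbf y$ and $\pi$, the events $\{a\in T_{\mathbf y}\}$ are independent. By Hoeffding's inequality, each has probability at most $\mathrm{poly}(n)e^{-u^2/2}\le\ell^{-p}/4$. Hence $|T_{\mathbf y}|\ge n^2$ has probability at most $4^{-n^2}$. There are at most $2^{n^2}$ inputs $\mathbf y$, so except with negligible probability,
$$|T_{\mathbf y}|<n^2\quad\text{for all }\mathbf y.\tag{7}$$

*Step 3: Decoding.* We claim that (6) and (7) imply $c\in\mathsf{Dec}(T_{\mathbf y})$. Rescaling $\mathbf y$ and changing its sign if necessary, assume that $\|\mathbf y\|_2=1$ and $\sigma:=(\boldsymbol\Omega\mathbf y)_r>t_d$ for some $r$. The block sums satisfy
$$\sum_{j:\pi_j=i}\Omega_{rj}y_j=\frac\sigma\ell+e_i,\qquad e_i:=(\boldsymbol\Omega'\mathbf y)_{(r,i)},$$
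where $\sum_ie_i=0$ and $|e_i|\le t_{d-1}$.

Let $g$ be the number of indices with $e_i\ge-u$. Then $0\le gt_{d-1}-(\ell-g)u$. Since $u\le t_{d-1}$ by (3), we obtain
$$g\ge\frac{u\ell}{t_{d-1}+u}\ge\frac{t_d}{4t_{d-1}}=h^2.$$
For each of these indices, the block sum exceeds $2u-u=u$. On block $i$, the matrix $\boldsymbol\Omega$ agrees with $\boldsymbol\Omega^{E_i(c)}$, so $E_i(c)\in T_{\mathbf y}$. Lemma 1 proves the claim.

*Step 4: Removing the trigger.* Let $D_v$ contain $\pi$, the table, and $v$. On input $(z,\mathbf y)$, it searches $\{z\}\cup\mathsf{Dec}(T_{\mathbf y})$ for a string $\tilde c$ with $F(\tilde c)=v$, taking $\mathsf{Dec}(T_{\mathbf y})$ to be empty if $|T_{\mathbf y}|\ge n^2$. If there is no such string, it returns $\bot$. Otherwise, it builds $\boldsymbol\Omega$ from $\tilde c$ as in Step 2 and evaluates $J_{\tilde c,\boldsymbol\Omega,\pi}(z,\mathbf y)$.

Suppose that $v=F(c)$ and that (7) holds. By injectivity, the search can only find $c$. By Step 3, it finds $c$ whenever $J$ does not return $\bot$. Thus $D_{F(c)}$ computes $J$ on all inputs. Combining (5), (F1) and (F2) gives
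$$\mathsf{Obf}(H^d_{c,\boldsymbol\Omega})\approx\mathsf{Obf}(D_{F(c)})\approx\mathsf{Obf}(\bot).$$
Each level increases the circuit size polynomially, and the number of levels is constant, so the padding is polynomial. ∎

## Appendix B: Proof of Theorem 1(a) (The Generative Model and Its Projector)

Let $s$ be the largest power of four with $1+s(\lceil\log_2n\rceil+1)\le k$, so that $s=\Theta(k/\log n)$ and $s\le\sqrt n$. Set $\tau=\frac14\sqrt{s/n}$, and take $t$ and $\kappa$ from Theorem 2 with $\delta=\epsilon/3$.

Let $\mathcal C\subset\mathcal S^{n-1}$ consist of the vectors with exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. If $M$ is the sum of the $s$ largest magnitudes in $\mathbf y\in\mathbb R^n$, then $\|\mathbf y\|_2^2\le M^2+n(M/s)^2\le2nM^2/s^2$. Therefore
$$\max_{\mathbf v\in\mathcal C}\langle\mathbf y,\mathbf v\rangle=\frac M{\sqrt s}\ge2\tau\|\mathbf y\|_2.\tag{8}$$

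**The hidden direction.** Draw $\mathbf x\in\mathcal S^{n-1}$ and $c\in\{0,1\}^\kappa$ independently and uniformly. Round the entries of $\mathbf x$ down to multiples of $2^{-2b}$ to obtain $\tilde{\mathbf x}$, and let $\mathbf x_\star=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|_2$. For integer vectors with $\|\mathbf y\|_\infty\le2n^2$, define
$$\Lambda_{c,\tilde{\mathbf x}}(z,\mathbf y)=\begin{cases}(c,\tilde{\mathbf x})&\text{if }z=c\text{ or }|\langle\tilde{\mathbf x},\mathbf y\rangle|>\tau\|\mathbf y\|_2,\\ \bot&\text{otherwise.}\end{cases}$$
Let $O=\mathsf{Obf}(\Lambda_{c,\tilde{\mathbf x}})$, with the padding specified in Lemma 3 below. Both $G$ and $\Pi$ will be built efficiently from $O$ alone.

For nonzero $\mathbf y\in\mathbb R^n$, let $\hat{\mathbf y}$ be an integer vector within $\ell_\infty$-distance one of $n^2\mathbf y/\|\mathbf y\|_2$. Since $\tau n^2\gg\sqrt n$, we have
$$|\langle\mathbf y,\mathbf x_\star\rangle|>2\tau\|\mathbf y\|_2\quad\Longrightarrow\quad O(\bot,\hat{\mathbf y})\ne\bot.\tag{9}$$

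**The generative model.** Define a circuit $\Gamma$ from $\{0,1\}^k$ onto $\mathcal C\cup\{\tilde{\mathbf x}\}$ as follows:

- If the first bit is $0$, it reads $s$ index-sign pairs and returns the corresponding element of $\mathcal C$.
- If the first bit is $1$, it calls $O(z,\mathbf 0)$, where $z$ consists of the next $\kappa$ bits, and returns $\tilde{\mathbf x}$ if the call succeeds.
- If the encoding is invalid or the call fails, it returns a fixed element of $\mathcal C$.

For $\mathbf z\in B_2^k(\sqrt k)$, let $\theta=\min_i|z_i|\in[0,1]$, and set
$$G_0(\mathbf z)=(1-\theta)\,\mathbf e_0+\theta\,\Gamma\big(\mathbf 1\{z_1>0\},\dots,\mathbf 1\{z_k>0\}\big).$$

This is a ReLU network of polynomial size. Indeed, represent the bits $0$ and $1$ by the values $0$ and $\theta$. The $i$-th input bit is then $\min\{\theta,\max\{z_i,0\}\}$, a NAND gate is $\theta-\min\{w,w'\}$, and $\theta\Gamma$ is linear in the output wires. Minima and absolute values are computed exactly by ReLUs.

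The map $G_0$ is continuous, and is $2$-Lipschitz on each orthant, so it is $2$-Lipschitz. Moreover, $\|G_0\|_2\ge\frac23$, so $G=G_0/\|G_0\|_2$ is $3$-Lipschitz. Its range is the union of the quarter circles from $\mathbf e_0$ to the points of $\mathcal C\cup\{\mathbf x_\star\}$. In particular, it contains $\bar{\mathbf x}$.

**The projector.** Projecting $(y_0,\mathbf y)$ amounts to maximizing its inner product with a point of the range. If $\mathbf y=\mathbf 0$, an optimal point is $\mathbf e_0$ or any element of $\mathcal C$, according to the sign of $y_0$.

Otherwise, an optimal arc is one whose endpoint has the largest inner product with $\mathbf y$. The projector finds the best element of $\mathcal C$ by sorting, and calls $O(\bot,\hat{\mathbf y})$. If the answer is $\bot$, then this element is optimal by (8) and (9). If not, the projector has obtained $(c,\tilde{\mathbf x})$ and compares the two candidates exactly.

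In either case, it knows an optimal $\mathbf v\in\mathcal C\cup\{\tilde{\mathbf x}\}$ and a preimage of $\mathbf v$ under $\Gamma$. The best point of the arc is proportional to
$$\max\{y_0,0\}\,\mathbf e_0+\frac{\langle\mathbf y,\mathbf v\rangle}{\|\mathbf v\|_2^2}\,\mathbf v,$$
which determines a rational $\theta$. The projector returns the vector with entries $\pm\theta$ whose signs encode the preimage. ∎

## Appendix C: Proof of Theorem 1(b) and (c) (Hardness of Initialization)

We say that an algorithm *opens* a circuit $O$ if, given $O$, it outputs $\mathbf y$ with $O(\bot,\mathbf y)\ne\bot$. This event can be checked efficiently. If (1) fails, then $|\langle\hat{\mathbf v},\mathbf x_\star\rangle|>\sqrt{k/n}\ge2\tau$, and (9) turns $\hat{\mathbf v}$ into an opening input. It therefore suffices to show that an efficient algorithm, given the data, opens $O$ with probability $o(1)$.

The difficulty is that the data are correlated with the secret. We condition on the data, and dominate the posterior of $\mathbf x$ by a law generated from independent coordinates.

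### A. Auxiliary Result

**Lemma 3.** Let $(\tilde{\mathbf x},\boldsymbol\omega)$ be independent of $c$, where $\boldsymbol\omega$ is as in Theorem 2, with entries that are multiples of $2^{-4b}$. Let $f$ be a circuit of a given polynomial size, and let $\mathbf M_1,\mathbf M_2$ be fixed $n\times n$ matrices of spectral norm at most $\log^3n/\sqrt n$. Let $\mathcal E$ be the event that $\tilde{\mathbf x}=f(\boldsymbol\omega)$ and
$$|\langle\tilde{\mathbf x},\mathbf y\rangle|\le\frac\tau2\|\mathbf y\|_2+|\langle\boldsymbol\omega,\mathbf M_1\mathbf y\rangle|+|\langle\boldsymbol\omega,\mathbf M_2\mathbf y\rangle|\quad\text{for all }\mathbf y.\tag{10}$$
Then the probability that $\mathcal E$ holds and a given efficient algorithm opens $\mathsf{Obf}(\Lambda_{c,\tilde{\mathbf x}})$ is negligible. The padding depends only on $n$, $\epsilon$, $b$ and the size bound for $f$.

*Proof.* Given a circuit $O'$, define $K[O'](z,\mathbf y)$ as follows. For $r=1,2$, it computes an integer vector $\mathbf y_r$ within $\ell_\infty$-distance one of $n^2\mathbf M_r\mathbf y$, and calls $O'(z,\mathbf y_r)$. If a call returns $(c,\boldsymbol\omega)$, it evaluates $\Lambda_{c,f(\boldsymbol\omega)}(z,\mathbf y)$. Otherwise, it returns $\bot$.

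Suppose that $\mathcal E$ holds and $|\langle\tilde{\mathbf x},\mathbf y\rangle|>\tau\|\mathbf y\|_2$. Then $\|\mathbf y\|_2\ge1$, and by (10), some $r$ satisfies
$$|\langle\boldsymbol\omega,\mathbf y_r\rangle|\ge\frac{n^2\tau}4\|\mathbf y\|_2-n,\qquad\|\mathbf y_r\|_2\le2n^{3/2}\log^3n\,\|\mathbf y\|_2.$$
The ratio of these quantities is at least $\sqrt s/(40\log^3n)>t$. Hence, on $\mathcal E$, the circuit $K[\mathsf{Obf}(H)]$ computes $\Lambda_{c,\tilde{\mathbf x}}$. We pad the latter to the size of the former.

By Assumption 1, the probability in question is at most that of opening $\mathsf{Obf}(K[\mathsf{Obf}(H)])$, up to a negligible term. By Theorem 2, we may replace $H$ by $\bot$ at a further negligible cost. The resulting circuit cannot be opened. ∎

### B. Reduction to a Dominating Law

We may generate the data using $\mathbf x$ in place of $\mathbf x_\star$. Each data entry has a bounded density and changes by at most $\mathrm{poly}(n)2^{-2b}$ w.h.p., so the data rounded to $b$ bits are unchanged w.h.p.

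Call $\mathbf x$ *regular* if none of its entries is within $2^{-3b}$ of a multiple of $2^{-2b}$. A uniform $\mathbf x$ is regular w.h.p. When $\mathbf x$ is regular, $\tilde{\mathbf x}$ is determined by any $2^{-3b}$-approximation of $\mathbf x$.

For each model, we will find a set of *good* data, of probability $1-o(1)$, and for all good data a law $\mathbb Q$ with two properties:

- **(P1)** The posterior of $\mathbf x$ given the unrounded data is at most $O(n)$ times its law under $\mathbb Q$.
- **(P2)** Under $\mathbb Q$, there are $\boldsymbol\omega,f,\mathbf M_1,\mathbf M_2$ as in Lemma 3 such that, except with negligible probability, $\mathcal E$ holds whenever $\mathbf x$ is regular. The size of $f$ is a fixed polynomial in $n$ and $b$.

These properties finish the proof. Indeed, $O$ is independent of the data given $\mathbf x$, so
$$\mathbb P(\text{open})\le o(1)+O(n)\sup_{\text{good data}}\mathbb Q(\text{open},\ \mathbf x\text{ regular}).$$
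The supremum is negligible by Lemma 3, since the rounded data can be hard-wired into the algorithm.

### C. Spiked Covariance Model (Example 1)

Passing to subsequences, assume that $m/n\to\alpha\in[0,1/\beta^2)$. Write the data matrix as $(\mathbf u,\mathbf X)$, where $\mathbf u\in\mathbb R^m$ is the column of coordinates along $\mathbf e_0$. Set
$$\gamma=\frac\beta{1+\beta},\qquad\gamma'=\gamma(1-\nu^2),\qquad\mathbf S=\frac1n\mathbf X^T\mathbf X,\qquad\mathbf q=\gamma\nu\sqrt{1-\nu^2}\,\mathbf X^T\mathbf u.$$
The inverse covariance is $\mathbf I-\gamma\bar{\mathbf x}\bar{\mathbf x}^T$, and its determinant does not depend on $\mathbf x$. Hence the posterior density on $\mathcal S^{n-1}$ is proportional to
$$\exp\Big(\frac{n\gamma'}2\mathbf x^T\mathbf S\mathbf x+\mathbf q^T\mathbf x\Big).\tag{11}$$
We dominate it by the direction of a Gaussian vector, a device also used for rejection sampling in [27]. For $\zeta>\|\mathbf S\|_{2\to2}$, let
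$$\mathbf B=\big(\gamma'(\zeta\mathbf I-\mathbf S)\big)^{-1/2},\qquad\boldsymbol\mu=\frac1n\mathbf B^2\mathbf q,\qquad\mathbf w=\boldsymbol\mu+\frac1{\sqrt n}\mathbf B\boldsymbol\xi,$$
where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_n)$. On the sphere, the density $\varphi$ of $\mathbf w$ is proportional to (11). We let $\mathbb Q$ be the law under which $\mathbf x=\mathbf w/\|\mathbf w\|_2$.

*Choice of $\zeta$.* We use two standard facts, both with convergence in probability:

- Since $\beta^2\alpha<1$, the spike creates no outlier [3], so $\|\mathbf S\|_{2\to2}\le(1+\sqrt\alpha)^2+o(1)$.
- By the Marchenko–Pastur law, $\frac1n\mathrm{tr}(\zeta\mathbf I-\mathbf S)^{-1}\to g(\zeta)$ for $\zeta>(1+\sqrt\alpha)^2$. Here $g$ solves $\zeta=\frac1g+\frac\alpha{1-g}$, and decreases continuously from $\frac1{1+\sqrt\alpha}$ to $0$.

For $\alpha=0$, both facts follow directly from $\|\mathbf X\|_{2\to2}\le(1+o(1))\sqrt n$ and $\mathrm{rank}(\mathbf S)=o(n)$.

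The condition $\beta^2\alpha<1$ is equivalent to $\gamma<\frac1{1+\sqrt\alpha}$. We can therefore fix constants $\zeta_1>\zeta_0>(1+\sqrt\alpha)^2$ with $g(\zeta_0)>\gamma$ and $g(\zeta_1)<\gamma/2$. For $\zeta\in[\zeta_0,\zeta_1]$, w.h.p. all eigenvalues of $\mathbf B$ are $\Theta(1)$. In addition, w.h.p. $\|\mathbf u\|_2^2=O(m+\log n)$, so (2) gives
$$\|\boldsymbol\mu\|_2=O\Big(\sqrt{\frac{m\nu^2+\log n}n}\Big)=o(\tau).\tag{12}$$
Since $\gamma'\in[\frac34\gamma,\gamma]$, the quantity
$$\mathbb E\|\mathbf w\|_2^2=\frac1{n\gamma'}\mathrm{tr}(\zeta\mathbf I-\mathbf S)^{-1}+\|\boldsymbol\mu\|_2^2$$
is w.h.p. above one at $\zeta_0$ and below one at $\zeta_1$. We call the data good if all of these events hold, and we choose $\zeta$ so that $\mathbb E\|\mathbf w\|_2^2=1$.

*Verification of (P1).* In an eigenbasis of $\mathbf B$, we have $\|\mathbf w\|_2^2=\sum_j(\mu_j+\sigma_j\xi_j)^2$ with $\sigma_j^2=\Theta(1/n)$. This sum has variance $\Theta(1/n)$, and by (12), its linear part has variance $o(1/n)$. After standardization, it therefore converges in law to $\mathcal N(0,1)$.

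The characteristic function of the standardized sum at $\lambda$ has modulus at most $(1+c_0\lambda^2/n)^{-n/4}\le(1+c_0\lambda^2/8)^{-2}$, for a constant $c_0>0$. By Fourier inversion and dominated convergence, its density at zero tends to $1/\sqrt{2\pi}$. Consequently, the density of $\|\mathbf w\|_2$ at one, which equals $Z:=\int_{\mathcal S^{n-1}}\varphi$, is at least one.

For $\mathbf x\in\mathcal S^{n-1}$ and $\varrho\in[1,1+\frac1n]$, we have $\varphi(\varrho\mathbf x)=\Omega(\varphi(\mathbf x))$, because $\|\mathbf B^{-1}\|_{2\to2}=O(1)$ and $\|\mathbf q\|_2=O(n)$. The density of $\mathbf x$ under $\mathbb Q$ thus satisfies
$$\int_0^\infty\varrho^{n-1}\varphi(\varrho\mathbf x)\,d\varrho=\Omega\Big(\frac1n\cdot\frac{\varphi(\mathbf x)}Z\Big).$$
Since $\varphi/Z$ is the posterior density, (P1) follows.

*Verification of (P2).* Obtain $\boldsymbol\omega$ by clipping $\boldsymbol\xi/\log n$ to $[-1,1]^n$ and rounding toward zero to multiples of $2^{-4b}$. Its entries are independent and symmetric. Except with negligible probability, $\|\boldsymbol\xi\|_\infty\le\log n$ and $\|\mathbf w\|_2\ge\frac12$.

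On this event, a circuit $f$ containing $O(b)$-bit approximations of $\mathbf B$ and $\boldsymbol\mu$ computes $\mathbf x$ from $\boldsymbol\omega$ to accuracy $2^{-3b}$. It therefore recovers $\tilde{\mathbf x}$ when $\mathbf x$ is regular. Moreover,
$$|\langle\tilde{\mathbf x},\mathbf y\rangle|\le(2\|\boldsymbol\mu\|_2+2^{-b})\|\mathbf y\|_2+\frac{2\log n}{\sqrt n}|\langle\boldsymbol\omega,\mathbf B\mathbf y\rangle|.$$
By (12), this gives (10) with $\mathbf M_1=2(\log n)\mathbf B/\sqrt n$ and $\mathbf M_2=\mathbf 0$. This proves part (b).

### D. Phase Retrieval (Example 2)

Additional samples can only help, so let $m=\lfloor n^{1/3}\rfloor$. Since $\nu=0$, the coordinates along $\mathbf e_0$ are irrelevant. Let $\mathbf A\in\mathbb R^{m\times n}$ be the remaining measurement matrix, with pseudoinverse $\mathbf A^+$. Let $\mathbf D$ be the diagonal matrix of magnitudes, and let the columns of $\mathbf U$ be an orthonormal basis of $\ker\mathbf A$.

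Call the data good if the singular values of $\mathbf A$ lie in $[\sqrt n-2\sqrt m,\sqrt n+2\sqrt m]$, $\mathrm{tr}\,\mathbf D^2\le2m$, and $\|\mathbf D\|_{2\to2}\le\log n$. This holds w.h.p. [28].

The projection of a uniform unit vector onto an $m$-dimensional subspace has density proportional to $(1-\|\cdot\|_2^2)^{(n-m-2)/2}$. Hence, under the posterior,
$$\mathbf x=\mathbf A^+\mathbf D\boldsymbol\sigma+\sqrt{1-\|\mathbf A^+\mathbf D\boldsymbol\sigma\|_2^2}\;\frac{\mathbf U\boldsymbol\xi}{\|\boldsymbol\xi\|_2},\tag{13}$$
where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_{n-m})$, and independently $\boldsymbol\sigma\in\{\pm1\}^m$ has probability proportional to $(1-\|\mathbf A^+\mathbf D\boldsymbol\sigma\|_2^2)^{(n-m-2)/2}$. For good data and every $\boldsymbol\sigma$,
$$\|\mathbf A^+\mathbf D\boldsymbol\sigma\|_2^2=\frac{\mathrm{tr}\,\mathbf D^2}n\Big(1+O\big(\sqrt{m/n}\big)\Big)=\frac{\mathrm{tr}\,\mathbf D^2}n+O\Big(\frac1n\Big).$$
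The probabilities of all sign vectors are thus within a constant factor of each other. Defining $\mathbb Q$ by (13) with uniform $\boldsymbol\sigma$ gives (P1).

For (P2), let $\boldsymbol\omega$ consist of $\boldsymbol\sigma$, followed by $\boldsymbol\xi/\log n$ clipped and rounded as before. Except with negligible probability, $\|\boldsymbol\xi\|_\infty\le\log n$ and $\|\boldsymbol\xi\|_2\ge\sqrt n/2$. On this event, a circuit $f$ that evaluates (13) recovers $\tilde{\mathbf x}$ when $\mathbf x$ is regular, and (10) holds with
$$\mathbf M_1\mathbf y=\big(\mathbf D(\mathbf A^+)^T\mathbf y,\ \mathbf 0\big),\qquad\mathbf M_2\mathbf y=\Big(\mathbf 0,\ \frac{2\log n}{\sqrt n}\mathbf U^T\mathbf y\Big).$$
Both matrices have spectral norm at most $2\log n/\sqrt n$. This proves part (c). ∎

## Appendix D: Proof of Proposition 1 (Matching Upper Bounds)

For part (i), let $\mathbf E=\mathbf V-\beta\bar{\mathbf x}\bar{\mathbf x}^T$, $\mathbf d=\mathcal P_G(\mathbf V\mathbf w)-\bar{\mathbf x}$, and $\varepsilon=\sqrt{\rho/m}$. The projection maximizes the inner product with $\mathbf V\mathbf w$, so
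$$0\le\langle\mathbf V\mathbf w,\mathbf d\rangle=-\frac{\beta\nu}2\|\mathbf d\|_2^2+\langle\mathbf E\mathbf w,\mathbf d\rangle.$$
The range of $G$ has a $\frac1{mn}$-net of size $e^{O(\rho)}$. By Bernstein's inequality [28] and a union bound, w.h.p. every point $\mathbf s$ of this net satisfies $|\langle\mathbf E\mathbf w,\mathbf s-\bar{\mathbf x}\rangle|=O(\varepsilon)\|\mathbf s-\bar{\mathbf x}\|_2$. Also, $\mathbb E\|\mathbf E\mathbf w\|_2^2=O(n/m)$, so w.h.p. $\|\mathbf E\mathbf w\|_2\le n/\sqrt m$. It follows that
$$\frac{\beta\nu}2\|\mathbf d\|_2^2=O\big(\varepsilon\|\mathbf d\|_2+\varepsilon^2\big),$$
and hence $\|\mathbf d\|_2=O(\varepsilon/\nu)$.

For part (ii), use $\lceil(1+\eta/2)n/\beta^2\rceil$ samples to compute the leading sample eigenvector $\mathbf w$. Above the threshold $n/\beta^2$, the correlation $|\langle\mathbf w,\bar{\mathbf x}\rangle|$ converges to a positive constant [4]. Split the remaining samples in half, giving matrices $\mathbf V_1$ and $\mathbf V_2$. By part (i), one of the two vectors $\mathcal P_G(\pm\mathbf V_1\mathbf w)$ is within $o(1)$ of $\bar{\mathbf x}$. Each candidate $\mathbf v$ satisfies $\mathbf v^T\mathbf V_2\mathbf v=\beta\langle\mathbf v,\bar{\mathbf x}\rangle^2+o(1)$ w.h.p., so it suffices to return the one for which this value is larger. ∎
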